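# A Joint Law in Dimension, Size, Residual and Tolerance for the Rank of Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast must the rank of an approximation to softmax attention grow as its tolerance shrinks? Sui, Zhang and Tang bounded the maximum-row-$\ell_1$ approximation rank by $C_r(1+\kappa/(\varepsilon-\tau)^2)^{r/2}$, where $r$, $\kappa$ and $\tau$ are the rank, size and residual allowance of a retained interaction. They left joint sharpness open. We determine the worst-case rank for all parameter values, up to the $r$th power of an absolute constant.

A projective residual $\omega$ has an exact cost: it replaces $\varepsilon$ by $\delta=\tanh(\operatorname{artanh}\varepsilon-\omega/2)$, and the rank is unbounded when $\delta\le0$. For fixed $r$ and $e^{-\kappa}\le\delta\le1/2$, the worst-case rank has order $(\kappa\log(1/\delta))^{r/2}$. For fixed $\delta$, its $r$th root has order $\sqrt{1+\kappa/r}$. We also find the order of its logarithm in high dimension and prove a bound for causal masks.

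## 1. Introduction

An attention matrix $A$ averages value vectors. Its approximation rank $r_\varepsilon(A)$ is the smallest rank of a matrix that reproduces these averages to error $\varepsilon$ for all bounded values. Sui, Zhang and Tang [1, Theorem 1] control it through a rank-$r$ retained interaction $T$ with size $\kappa(T)$ and residual allowance $\tau(T)<\varepsilon$:

$$r_\varepsilon(A)\le C_r\left(1+\frac{\kappa(T)}{(\varepsilon-\tau(T))^2}\right)^{r/2}.\tag{1}$$

They show that the exponent of $\kappa$ is optimal at fixed $r$ and $\varepsilon$. Joint sharpness and causal masks are among their open questions.

The other standard approach expands the exponential as a polynomial [2, 3]. It depends well on $\varepsilon$ but uses degree of order at least $\kappa$. At zero residual and $\varepsilon=1/\kappa$, bound (1) has order $\kappa^{3r/2}$ and the polynomial bound has order $\kappa^r$. We show that the true order is $(\kappa\log\kappa)^{r/2}$.

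The main step is a block decomposition. After queries and keys are rounded to a lattice, almost all the mass of every row lies in a nearly monotone family of cell pairs. The size of this family is comparable to the number of cells rather than its square, whatever the key weights are. The exponential is then expanded separately on each pair.

The paper makes four contributions.

1. **A jointly sharp rank law.** The upper and lower bounds have $r$th roots that agree up to absolute constants, for all dimensions, sizes, residuals and tolerances.
2. **The exact cost of a residual.** The worst-case rank with a residual equals the residual-free worst-case rank at an explicit shifted tolerance.
3. **The high-dimensional regime.** For $\kappa\ge1$ and $\delta\le1/2$, the logarithm of the worst-case rank is determined up to absolute constants.
4. **Causal masks.** The decomposition extends to row-dependent prefixes. For bounded queries and keys, the dependence on sequence length is logarithmic.

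## 2. The target and its worst case

We use the definitions of [1]. Write $\|M\|=\max_i\sum_j|M_{ij}|$ for matrices and $|x|$ for the Euclidean norm. For $A=\operatorname{softmax}_{\rm row}(H)\in\mathbb R^{m\times N}$ with finite logits, put

$$r_\varepsilon(A)=\min\{\operatorname{rank}B:\|A-B\|\le\varepsilon\}.$$

Equivalently, $r_\varepsilon(A)$ is the least dimension of a subspace within $\ell_1$ distance $\varepsilon$ of every row.

Let $P_n=I-\mathbf 1\mathbf 1^\top/n$ and $C=P_mHP_N$. A matrix $T$ is *centred* if $T=P_mTP_N$. The residual and size are

$$q(E)=\min_b\max_i\operatorname{osc}(E_{i\cdot}-b^\top),\qquad \kappa(T)=\inf_{T=XY^\top}\operatorname{rad}(X)\operatorname{rad}(Y).$$

Here $\operatorname{osc}$ is maximum minus minimum, and $\operatorname{rad}$ is the radius of the smallest ball containing the rows. The allowance in (1) is $\tau(T)=2\tanh(q(C-T)/4)$.

For an integer $r\ge1$ and reals $\kappa>0$, $\omega\ge0$, define

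$$\mathfrak R(r,\kappa,\omega,\varepsilon)=\sup\{r_\varepsilon(A):\text{some centred }T\text{ has }\operatorname{rank}T\le r,\ \kappa(T)\le\kappa,\ q(C-T)\le\omega\}.$$

The supremum runs over all $m$ and $N$. It is the best possible bound in terms of these four parameters.

An *$(r,\kappa)$-Gibbs matrix* is a row-stochastic matrix

$$G_{ij}=\pi_je^{\langle x_i,y_j\rangle}/Z_i,\qquad x_i,y_j\in\mathbb R^r,\quad |x_i|,|y_j|\le\sqrt\kappa,$$

where $\pi$ is a positive probability vector. Let $\mathfrak G(r,\kappa,\delta)$ be the supremum of $r_\delta(G)$ over these matrices.

A matrix $A$ is admissible for $\mathfrak R(r,\kappa,\omega,\varepsilon)$ exactly when some $(r,\kappa)$-Gibbs matrix $G$ satisfies

$$\operatorname{osc}_j\log(A_{ij}/G_{ij})\le\omega\quad\text{for every }i.\tag{2}$$

For the forward direction we use a fact from [1, Section 4]: for centred $T$, the infimum defining $\kappa(T)$ is attained by factors of dimension $\operatorname{rank}T$. Translate these factors to the centres of their enclosing balls and rescale them reciprocally. Row terms cancel in the softmax. Column terms, including the optimal shift in $q$, are absorbed into $\pi$. For the converse, take $T=(P_mX)(P_NY)^\top$.

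## 3. The joint law

For $0<\delta<1$, we write throughout

$$L=\log\frac1\delta,\quad L'=\log\frac1{1-\delta},\qquad k=\frac\kappa r,\quad \ell=\frac Lr,\quad \ell'=\frac{L'}r,$$

$$\Phi=1+\sqrt{\frac{k(1+\ell)}{1+\ell'}}+\frac{\ell}{\log(e+\ell/k)}.$$

The parameter $\ell'$ matters only when $\delta$ is close to one.

**Theorem 1 (Joint rank law).** Let $r\ge1$, $\kappa>0$, $\omega\ge0$ and $0<\varepsilon<1$, and put $t=\tanh(\omega/2)$. If $\varepsilon\le t$, then $\mathfrak R(r,\kappa,\omega,\varepsilon)=\infty$. Otherwise, with $\delta=(\varepsilon-t)/(1-\varepsilon t)$,

$$\boxed{\ \left(\frac{\Phi}{50}\right)^r\le\mathfrak R(r,\kappa,\omega,\varepsilon)=\mathfrak G(r,\kappa,\delta)\le\left(10^4\,\Phi\right)^r.\ }$$

*Proof.* The equality is proved in Appendix A, the upper bound in Appendix B, and the lower bound in Appendix C. Suppose now that $\varepsilon\le t$. The quantity $\mathfrak R$ is nondecreasing in $\omega$. Let $\omega'$ increase to $2\operatorname{artanh}\varepsilon\le\omega$. The corresponding $\delta$ tends to zero, so the lower bound diverges. ∎

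For fixed $r$ and $\delta\le1/2$, the theorem reads

$$\mathfrak R\asymp_r\begin{cases}(\kappa L)^{r/2},&L\le\kappa,\\[3pt] \left(1+\dfrac{L}{\log(e+L/\kappa)}\right)^r,&L>\kappa.\end{cases}$$

For fixed $\delta$, it gives $\mathfrak R^{1/r}\asymp_\delta\sqrt{1+\kappa/r}$, uniformly in $r$.

Theorem 1 implies (1) with $\kappa/r$ in place of $\kappa$ and with an explicit constant. Indeed, $\tanh(\omega/2)\le2\tanh(\omega/4)$ gives $\delta\ge\varepsilon-\tau$, and

$$\Phi\le2(1+\sqrt k/\delta).$$

To check this, note that the second term of $\Phi$ is at most $\sqrt k/\delta$. The third is at most $1$ if $\ell\le1$ or $k\le e^{-\ell}$. Otherwise it is at most $\ell\le e^{\ell/2}\le\sqrt k/\delta$. The theorem also covers the range $t<\varepsilon\le\tau$, where (1) does not apply.

## 4. The rank saturates in high dimension

When $\Phi$ is bounded, Theorem 1 only places the rank between $1$ and $e^{O(r)}$. The next result resolves this range on the logarithmic scale.

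**Theorem 2 (Logarithmic law).** Let $r\ge1$, $\kappa\ge1$, $0<\delta\le1/2$ and $D=\lceil\kappa+L/\log(e+L/\kappa)\rceil$. With absolute implied constants,

$$\log\mathfrak G(r,\kappa,\delta)\asymp\min\left\{\kappa+L,\ \log\binom{r+D}{r}\right\}.$$

The two upper bounds come from standard spectral and Taylor truncations. Appendix D proves them and gives matching constructions. By the equality in Theorem 1, the same law holds with a residual.

## 5. Causal masks cost a logarithm of the length

A *prefix-masked* $(r,\kappa)$-Gibbs matrix has entries

$$G_{ij}=\mathbf 1\{j\le n_i\}\,\pi_je^{\langle x_i,y_j\rangle}/Z_i,$$

where $n_i\in\{1,\dots,N\}$ and $Z_i$ normalizes the row. The causal mask is $n_i=i$.

**Theorem 3 (Prefix masks).** If $\min_j\pi_j\ge e^{-\Omega}$ and $0<\delta<1$, then

$$r_\delta(G)=O_r\!\left(\frac{(1+L)^{2r+1}}{\delta}\,(1+\kappa)^{r/2}\,(1+\kappa+\Omega)\right).$$

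For $\kappa\ge1$ and $\Omega\ge6\kappa$, the supremum of $r_\delta(G)$ over all such matrices and prefix masks is $\Theta_{r,\delta}(\kappa^{r/2}\Omega)$.

Ordinary causal attention with scaled query and key norms at most $\sqrt\kappa$ has uniform weights, so $\Omega=\log N$. The lower bound shows that a dependence on the weights is unavoidable once masks are allowed. The proof is in Appendix E.

## 6. Discussion and limitations

These are worst-case laws over all matrix sizes. They do not predict the rank of a particular trained head and make no claim about running time. The constants in Theorem 1 are explicit but too large for useful numerical certificates. The matrices attaining the residual identity have exponentially many rows.

Three questions remain open: the optimal constants in Theorem 1, the sharp law at prescribed $m$ and $N$, and the optimal dependence on $\delta$ in Theorem 3.

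## 7. Related work

The closest work is [1]. The target, the quantities $q$ and $\kappa$, the Gaussian grid examples and the two rank certificates in Appendix C come from there. Its residual allowance is the sharp comparison of total variation with Hilbert's projective metric [4]. Lemma 4 instead compares distances to a linear subspace, which is what rank requires.

Global Taylor expansion underlies the attention bounds of Alman and Song [2] and Schröder and Mackey [3]. The scales $\sqrt{\kappa L}$ and $L/\log(e+L/\kappa)$ appear in Aggarwal and Alman's optimal degree for approximating $e^{-x}$ on $[0,\kappa]$ [5]. That result concerns absolute error, which does not control a normalized row with arbitrary weights.

Expanding on separate blocks goes back at least to the fast Gauss transform [6]. Fixed-dimensional attention algorithms [7, 8] expand on a score window whose width grows with $\log N$, and they bound running time. Coreset and streaming bounds [9, 10] concern summaries that may depend on the values.

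Indexing a monotone set by $x+y$ is due to Minty [11], and Carlier, Pegon and Tamanini used it for entropic transport [12]. The projection net in [1] is a related device. The triangular factorization of the Gaussian Toeplitz matrix is due to Pasupathy and Damodar [13]. The vertex rounding in Appendix A and the greedy packings in Appendices C and D are standard arguments from discrepancy and coding theory.

## 8. Conclusion

The worst-case rank of softmax attention has size exponent $r/2$ together with polylogarithmic dependence on the tolerance. At fixed tolerance, size enters through $\kappa/r$. A residual $\omega$ subtracts exactly $\omega/2$ from $\operatorname{artanh}\varepsilon$. This answers the joint-sharpness question of [1].

## Appendix roadmap

Appendix A removes the residual. Appendices B and C prove the upper and lower bounds of Theorem 1. Appendix D treats high dimension, and Appendix E treats masks.

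## Appendix A. The exact cost of a residual

For a subspace $V$, duality gives

$$\operatorname{dist}_1(p,V)=\max\{\langle p,g\rangle:g\perp V,\ \|g\|_\infty\le1\}.\tag{3}$$

### A.1 Stability of the distance to a subspace

**Lemma 4 (Hyperbolic perturbation).** Let $p,p'$ be positive probability vectors with $\operatorname{osc}\log(p'/p)\le\omega$, and let $t=\tanh(\omega/2)$. If $\operatorname{dist}_1(p,V)\le\delta<1$, then

$$\operatorname{dist}_1(p',V)\le\frac{\delta+t}{1+\delta t}.$$

*Proof.* For $g$ as in (3), the vectors $\mathbf 1\pm g$ are nonnegative. Hence

$$\frac{1+\langle p',g\rangle}{1-\langle p',g\rangle}=\frac{\sum_jp'_j(1+g_j)}{\sum_jp'_j(1-g_j)}\le e^\omega\frac{\sum_jp_j(1+g_j)}{\sum_jp_j(1-g_j)}\le e^\omega\frac{1+\delta}{1-\delta}.$$

The denominators are positive because $g\ne\mathbf 1$. Thus $\operatorname{artanh}\langle p',g\rangle\le\operatorname{artanh}\delta+\omega/2$. ∎

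In Theorem 1 we have $\varepsilon=(\delta+t)/(1+\delta t)$. Applying the lemma to each row in (2) gives $\mathfrak R\le\mathfrak G$.

### A.2 A residual that attains the bound

Let $G$ be an $(r,\kappa)$-Gibbs matrix with $r_\delta(G)>n$. The matrices of rank at most $n$ form a closed set, so $r_{\delta'}(G)>n$ for some $\delta'\in(\delta,1)$. Choose an integer $M$ so large that $\eta=(n+1)/M$ satisfies

$$\frac{\delta'+t-\eta}{1+t\delta'+\eta}>\varepsilon.$$

Split every column of $G$ into $M$ equal columns. The result $G'$ is an $(r,\kappa)$-Gibbs matrix with entries at most $1/M$. Summing the copies increases neither rank nor error, so $r_{\delta'}(G')>n$.

Let $A$ have one row for each row $p$ of $G'$ and each sign vector $\sigma$, namely

$$p^\sigma_j=\frac{p_j(1+t\sigma_j)}{1+t\langle p,\sigma\rangle}.$$

Since $(1+t)/(1-t)=e^\omega$, condition (2) holds for $A$ and a row-repeated copy of $G'$.

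Let $\dim V\le n$. Some row $p$ of $G'$ has $\operatorname{dist}_1(p,V)>\delta'$. By (3), the polytope

$$\{g:\|g\|_\infty\le1,\ g\perp V,\ \langle p,g\rangle=\delta'\}$$

is nonempty. It is cut from a cube by at most $n+1$ equations, so a vertex $g$ has at most $n+1$ coordinates different from $\pm1$. Choose signs with $\sigma_jg_j=|g_j|$. Then $\sum_jp_j|g_j|\ge1-\eta$ and $\langle p,\sigma\rangle\le\delta'+\eta$. Therefore

$$\operatorname{dist}_1(p^\sigma,V)\ge\langle p^\sigma,g\rangle\ge\frac{\delta'+t-\eta}{1+t\delta'+\eta}>\varepsilon.$$

Thus $r_\varepsilon(A)>n$, which proves $\mathfrak R\ge\mathfrak G$. ∎

## Appendix B. The block decomposition and the upper bound

We use two elementary estimates. First, the unit ball has volume at most $(2\pi e/r)^{r/2}$. Placing a unit cube at each lattice point shows that, for any centre $c$,

$$\#\{z\in\mathbb Z^r:|z-c|\le\rho\sqrt r\}\le\left(\sqrt{2\pi e}\,(\rho+\tfrac12)\right)^r.\tag{4}$$

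Second, for $|s|\le K$, Taylor's theorem gives

$$\Big|e^s-\sum_{j<n}\frac{s^j}{j!}\Big|\le e^s\cdot e^K(eK/n)^n.\tag{5}$$

When this polynomial is applied entrywise to inner products in $\mathbb R^r$, the result has rank at most $\binom{n-1+r}{r}\le(e+e(n-1)/r)^r$.

### B.1 Active cells carry almost all the mass

Sections B.1 and B.2 allow prefix masks. The unmasked case is $n_i=N$.

Put $\lambda=2+\ell$, so that $e^{-\lambda r}=\delta e^{-2r}$. Write

$$x_i=\sqrt\lambda\,(a_i+u_i),\qquad y_j=\sqrt\lambda\,(b_j+v_j),$$

with $a_i,b_j\in\mathbb Z^r$ and $u_i,v_j\in[-\frac12,\frac12]^r$. For $b\in\mathbb Z^r$ define

$$W_i(b)=\sum_{j\le n_i:\ b_j=b}\pi_je^{\langle x_i,y_j\rangle}.$$

Call the pair $(i,b)$ *active* if

$$W_i(b)\ge e^{-\lambda(r+|b-c|^2/8)}\,W_i(c)\quad\text{for all }c\in\mathbb Z^r.$$

An active pair has $W_i(b)>0$.

**Lemma 5 (Inactive mass).** In every row of $G$, the inactive cells have total mass at most $2\delta/3$.

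*Proof.* Each inactive $b$ violates the defining inequality for some $c$. Summing over all $b$ and $c$, and using $\lambda\ge2$, gives

$$\frac1{Z_i}\sum_{b\text{ inactive}}W_i(b)\le e^{-\lambda r}\sum_{z\in\mathbb Z^r}e^{-|z|^2/4}\le\delta\left(\frac{1+2\sqrt\pi}{e^2}\right)^r\le\frac{2\delta}3.\qquad∎$$

### B.2 Active cells are nearly monotone

For an active pair define the potential

$$\phi(i,b)=\lambda^{-1}\log W_i(b)+\tfrac12|u_i-b|^2.$$

**Lemma 6 (Potential increment).** Let $(i,b)$ and $(i',b')$ be active, with $a_i+b=a_{i'}+b'$ and $n_i\le n_{i'}$. If $d=|b-b'|>6\sqrt r$, then $\phi(i',b')>\phi(i,b)+2r$.

*Proof.* Put

$$h=(x_{i'}-x_i)/\sqrt\lambda=(u_{i'}-b')-(u_i-b),$$

so $|h|\ge d-\sqrt r$. Activity of $(i',b')$ gives

$$W_{i'}(b')\ge e^{-\lambda(r+d^2/8)}W_{i'}(b).$$

Since $n_i\le n_{i'}$ and $|v_j|\le\sqrt r/2$, termwise comparison gives

$$W_{i'}(b)\ge e^{\lambda(\langle h,b\rangle-|h|\sqrt r/2)}W_i(b).$$

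The quadratic part of $\phi$ increases by $\langle h,u_i-b\rangle+|h|^2/2$. The terms $\langle h,b\rangle$ cancel, and $|u_i|\le\sqrt r/2$. Hence

$$\phi(i',b')-\phi(i,b)\ge\frac{|h|^2}2-|h|\sqrt r-r-\frac{d^2}8\ge\frac38d^2-2d\sqrt r+\frac r2>2r.\qquad∎$$

### B.3 Counting and expanding the blocks

Now let $G$ be unmasked. The *block* $(a,b)$ consists of the rows $i$ with $a_i=a$ and $(i,b)$ active, and the columns $j$ with $b_j=b$. These blocks partition the entries in active cells.

Lemma 6 now applies in both directions. Two nonempty blocks with the same sum $a+b$ must therefore have $|b-b'|\le6\sqrt r$. Every such sum satisfies $|a+b|\le(2\sqrt{k/\lambda}+1)\sqrt r$. Applying (4) twice, the number of nonempty blocks is at most

$$\left(2\pi e\cdot\tfrac{13}2\,(2\sqrt{k/\lambda}+\tfrac32)\right)^r\le M_0:=\left(223\,(1+\sqrt{k/\lambda})\right)^r.\tag{6}$$

On a block,

$$G_{ij}=\alpha_i\beta_je^{\lambda\langle u_i,v_j\rangle},\qquad\alpha_i=e^{\lambda\langle u_i,b\rangle}/Z_i,\quad\beta_j=\pi_je^{\lambda\langle a,b+v_j\rangle}.\tag{7}$$

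Apply (5) with $K=\lambda r/4$ and $n=\lceil8K\rceil$. The relative error in each entry is at most $e^{-7K}\le\delta/7$. The rank is at most $(e+2e\lambda)^r\le(6.8\lambda)^r$.

Use these approximations on the blocks and zero elsewhere. By Lemma 5, each row has error less than $\delta$. Consequently

$$\mathfrak G(r,\kappa,\delta)\le\left(1520\,(\lambda+\sqrt{k\lambda})\right)^r.\tag{8}$$

### B.4 The three ranges of tolerance

**Case 1: $\ell\le k$ and $\ell'\le6$.** Here

$$\lambda+\sqrt{k\lambda}\le2+(1+\sqrt2)\sqrt{k(1+\ell)}\le6.4\,\Phi,$$

so (8) gives the claim.

**Case 2: $\ell>k$.** Put $w=e+L/\kappa$. Apply (5) to the whole matrix, with $K=\kappa$ and $n=\lceil8L/\log w\rceil$. The inequalities $L/\kappa\ge w/(e+1)$ and $\log w\le2\sqrt w/e$ give $n/(e\kappa)\ge\sqrt w$. The relative error is therefore at most $e^{\kappa-4L}\le\delta$. The rank is at most $(e+8e\ell/\log w)^r\le(22\Phi)^r$.

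**Case 3: $\ell'>6$.** Put $\mu_i=\sum_jG_{ij}y_j$ and $z_i=x_i+\mu_i$, so $|z_i|\le2\sqrt\kappa$. The rows satisfy

$$\mathrm{KL}(G_i\|G_{i'})+\mathrm{KL}(G_{i'}\|G_i)=\langle x_i-x_{i'},\mu_i-\mu_{i'}\rangle\le\tfrac14|z_i-z_{i'}|^2.$$

Let $K=L'/20$ and select a maximal $2\sqrt K$-separated subset of the points $z_i$. By volume comparison, its size is at most $(1+2\sqrt{\kappa/K})^r\le(10\Phi)^r$.

Every row $p$ has a selected row $w$ with $\mathrm{KL}(w\|p)\le K$. Since $\sum_jw_j\log_+(p_j/w_j)\le1$, we get $\sum_jw_j\log_+(w_j/p_j)\le K+1$. Put $c=e^{-4(K+1)}$. By Markov's inequality, $p_j\ge cw_j$ on a set of $w$-mass at least $3/4$. Hence

$$\|p-cw\|_1=1+c-2\sum_j\min(p_j,cw_j)\le1-c/2\le1-e^{-L'}=\delta,$$

where the last inequality uses $L'>6$. The selected rows span a suitable subspace. ∎

## Appendix C. Matching lower constructions

### C.1 Certificates and grids

We use two certificates from [1].

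- **Inversion.** If $G$ is an invertible $n\times n$ matrix and $\delta\|G^{-1}\|<1$, then $r_\delta(G)=n$. Every $\delta$-approximant is invertible by the Neumann series.
- **Decoding.** Suppose $M$ rows of a stochastic matrix each place mass greater than $(1+\delta)/2$ on their own column set, and these sets are disjoint. Then $r_\delta\ge M$. Selecting these rows and summing over these sets turns any $\delta$-approximant into a matrix at distance less than one from $I_M$.

For $s>0$ and an integer $d\ge0$, let $G_{d,s}$ be the row normalization of $(e^{-s(a-b)^2})_{0\le a,b\le d}$. Its $r$th Kronecker power has the Gibbs form, with

$$x_a=y_a=\sqrt{2s}\,(a-\tfrac d2\mathbf 1),\qquad\pi_b\propto e^{-|y_b|^2/2}.$$

It is an $(r,\kappa)$-Gibbs matrix whenever $sd^2\le2k$. Write $\gamma=\mathfrak G(r,\kappa,\delta)^{1/r}\ge1$. We must show that $\Phi\le50\gamma$.

### C.2 Packing at moderate tolerance

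Take $s=1$, $d=\lfloor\sqrt{2k}\rfloor$ and $\rho^2=2(2r+L')$. Each row normalizer is at least one, and $\sum_{z\in\mathbb Z}e^{-z^2/2}<e$. So the mass of row $a$ at distance greater than $\rho$ from $a$ is at most $e^{-\rho^2/2+r}<(1-\delta)/2$.

Choose a maximal set of grid points with pairwise distances greater than $2\rho$. Since $2\rho\le4\sqrt{r(1+\ell')}$, estimate (4) and decoding give

$$\gamma\ge\frac{d+1}{4.5\sqrt{2\pi e(1+\ell')}}\ge\frac1{14}\sqrt{\frac k{1+\ell'}}.\tag{9}$$

If $\ell<6$, it follows that $\Phi\le7+14\sqrt7\,\gamma\le50\gamma$.

### C.3 Inversion at small tolerance

**Lemma 7 (Inverse of a Gaussian grid).** Put $\Pi_m=\prod_{j=1}^m(1-e^{-2sj})$. For $d\ge1$, we have $\|G_{d,s}^{-1}\|\le16\,\Pi_d^{-6}$.

*Proof.* We rederive the factorization of [13]. Let $\theta=e^{-s}$ and $F_{ab}=\theta^{(a-b)^2}$. Define a unit lower triangular matrix by

$$U_{mb}=(-\theta)^{m-b}\frac{\Pi_m}{\Pi_b\Pi_{m-b}},\qquad0\le b\le m\le d.$$

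The finite $q$-binomial theorem states that

$$\sum_{i=0}^m\frac{\Pi_m}{\Pi_i\Pi_{m-i}}\theta^{i(i+1)}z^i=\prod_{j=1}^m(1+z\theta^{2j}).$$

With $i=m-b$ and $z=-\theta^{2(a-m)}$, it gives

$$(UF)_{ma}=\theta^{(m-a)^2}\prod_{j=1}^m\left(1-\theta^{2(j+a-m)}\right).$$

This vanishes for $a<m$ and equals $\Pi_m$ for $a=m$. Thus $UFU^\top$ is both upper triangular and symmetric, and

$$F^{-1}=U^\top\operatorname{diag}(\Pi_m^{-1})\,U.$$

We have $|U_{mb}|\le\theta^{m-b}/\Pi_d$ and $1/(1-\theta)\le2/\Pi_d$. Hence $\|U\|$ and $\|U^\top\|$ are at most $2\Pi_d^{-2}$, and $\|F^{-1}\|\le4\Pi_d^{-5}$. The row sums of $F$ are at most $2/(1-\theta)\le4/\Pi_d$. Multiplying the last two bounds proves the lemma. ∎

Let $\ell\ge6$ and take $s=2k/d^2$. Integral comparison gives

$$\log\frac1{\Pi_d}\le\int_0^\infty-\log(1-e^{-2sx})\,dx=\frac{\pi^2d^2}{24k}.$$

The inequality $(1-e^{-x})^{-1}\le1+1/x$ gives a second estimate:

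$$\frac1{\Pi_d}\le\frac{(d+1/(2s))^d}{d!}\le(e+d/k)^d.$$

So $\log(1/\Pi_d)\le\ell/12$ for each of the choices

$$d=\left\lfloor\sqrt{k\ell/5}\right\rfloor,\qquad d=\left\lfloor\frac{\ell}{12\log(e+\ell/k)}\right\rfloor.$$

If $d\ge1$, Lemma 7 gives $\|G_{d,s}^{-1}\|\le16e^{\ell/2}<e^\ell$. The norm is multiplicative under Kronecker products, so the inverse of the $r$th power has norm less than $1/\delta$. Inversion yields $\gamma\ge d+1$. This also holds when $d=0$. Using both choices,

$$\Phi\le\left(1+\sqrt{35/6}+12\right)\gamma\le50\gamma.\qquad∎$$

## Appendix D. Proof of the logarithmic law

Put $\Lambda=\log\mathfrak G(r,\kappa,\delta)$ and $d_0=L/\log(e+L/\kappa)$. Define

$$\psi(d)=\log\binom{r+d}{r}=\sum_{j=1}^r\log(1+d/j).$$

This function is increasing and concave, with $\psi(0)=0$. For integers $d\ge1$, it is at most both $r\log(e+ed/r)$ and $d\log(e+er/d)$. All implied constants in this appendix are absolute.

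### D.1 Upper bounds

Taylor degree $8D$ suffices for relative error $\delta$. For $L>\kappa$ this is Case 2 of B.4. For $L\le\kappa$, use (5) with $K=\kappa$ and $n=\lceil8\kappa\rceil$. Hence $\Lambda\le\psi(8D)\le8\psi(D)$.

For the other bound, write $e^{\langle x,y\rangle}=\langle f(x),f(y)\rangle$ with $f(x)=\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$. The operator $\sum_j\pi_jf(y_j)\otimes f(y_j)$ has trace at most $e^\kappa$. Its $(n+1)$st eigenvalue is therefore at most $e^\kappa/(n+1)$.

Project the features onto the top $n$ eigenvectors. Since $Z_i\ge e^{-\kappa}$ and $|f(x_i)|^2\le e^\kappa$, Cauchy–Schwarz bounds each row error by $e^{2\kappa}/\sqrt{n+1}$. Taking $n=\lfloor e^{4\kappa}/\delta^2\rfloor$ gives $\Lambda\le4\kappa+2L$.

### D.2 Two constructions

**Codes.** Hoeffding's inequality and greedy selection give at least $e^{r/8}$ vectors in $\{\pm r^{-1/2}\}^r$ with pairwise inner products at most $1/2$. Use $\lceil\min\{e^{r/8},e^{\kappa/2}/4\}\rceil$ of them, scaled by $\sqrt\kappa$, as queries and keys with uniform weights. Every diagonal entry exceeds $3/4$, so decoding applies. Decoding also applies to the two points $\pm1$ on a line, which gives $\Lambda\ge\log2$. Together these show

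$$\Lambda\gtrsim\min(\kappa,r).\tag{10}$$

**Products of simplices.** Let $d\ge1$ and $n\ge2$ satisfy $d(n-1)\le r$. The row softmax of $(\kappa/d)I_n$ is an $(n-1,\kappa/d)$-Gibbs matrix. It equals $\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/n$, where $1/\rho=1+n/(e^{\kappa/d}-1)$. Its inverse has norm at most $2/\rho-1\le1+2nd/\kappa$. Inversion for its $d$th Kronecker power gives

$$d\log(1+2nd/\kappa)<L\quad\Longrightarrow\quad\Lambda\ge d\log n.\tag{11}$$

### D.3 Choice of parameters

Since $\ell'\le1$ and $D\le2\kappa+d_0$, we have $\Phi^2\ge k/2+2d_0/r\ge D/(4r)$. If $D\ge10^8r$, Theorem 1 gives $\Lambda\ge\frac r4\log(D/r)\gtrsim\psi(D)$.

Assume $D<10^8r$. Then (10) gives $\Lambda\gtrsim\kappa$, which suffices if $L\le4\kappa$. So assume also that $L>4\kappa$, which implies $D\le3d_0$. It remains to show $\Lambda\gtrsim L$ or $\Lambda\gtrsim\psi(D)$. Put $S=\log(e+(r+L)/\kappa)$.

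If $L<2S$, then $L\lesssim\log(r+1)$. Apply (11) with $d=1$ and $n=\min\{r+1,\lfloor e^{L/2}\rfloor\}$ to get $\Lambda\gtrsim L$.

If $L\ge2S$, take $d=\min\{r,\lfloor L/(2S)\rfloor\}$ and $n=1+\lfloor r/d\rfloor$. Then $nd\le2r$ and $\log(1+4r/\kappa)<2S$, so (11) applies. There are two subcases.

- If $r\kappa\le L^2$, then $S\le2\log(e+L/\kappa)$ and $d\ge\min\{r,d_0/8\}\gtrsim D$. Thus $\Lambda\ge d\log n\ge\psi(d)/4\gtrsim\psi(D)$.
- If $r\kappa>L^2$, then $r/L>\sqrt{r/\kappa}>4$. Thus $d\ge L/(4S)$, $n\ge\sqrt{r/\kappa}$ and $S\le2\log(r/\kappa)$. These give $\Lambda\ge L/16$. ∎

## Appendix E. Proof of the prefix-mask theorem

### E.1 Upper bound

Keep the notation of B.1 and B.2. For an active pair,

$$-\kappa-\Omega\le\log W_i(b)\le\kappa,\qquad\tfrac12|u_i-b|^2\le\kappa/\lambda+r.$$

So the *level* $\lfloor\phi(i,b)/(2r)\rfloor$ takes $O(1+\kappa+\Omega)$ values. Split the rows of each block $(a,b)$ by level.

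Take two active pairs with the same level and the same sum $a_i+b$, and order them by prefix length. Lemma 6 forces $|b-b'|\le6\sqrt r$. As in (6), each level contains at most $M_0=O_r((1+\kappa)^{r/2})$ nonempty blocks.

Fix a block and a level. In the notation of (7),

$$\lambda\phi(i,b)=\log\sum_{j\le n_i:\ b_j=b}\beta_je^{\lambda\langle u_i,v_j\rangle}+\frac\lambda2|u_i|^2+\frac\lambda2|b|^2.\tag{12}$$

Partition $[-\frac12,\frac12]^r$ into $O_r(\lambda^r)$ cubes of side at most $1/(\lambda r)$. Consider the rows with $u_i$ in one cube, with centre $u$. For these rows $|\lambda\langle u_i-u,v_j\rangle|\le1/4$. Put

$$S_i=\sum_{j\le n_i:\ b_j=b}\beta_je^{\lambda\langle u,v_j\rangle}.$$

By (12), the numbers $\log S_i$ lie in an interval of length $O(\lambda r)$. Divide the rows into $O_r(\lambda/\delta)$ groups, in each of which $\log S_i$ varies by at most $\delta/12$.

In each group, discard the columns beyond the shortest prefix. This removes at most a fraction $\delta/12$ of each $S_i$. It therefore removes at most a fraction $e^{1/2}\delta/12\le\delta/7$ of each row's mass in cell $b$. What remains is an unmasked rectangle of the form (7). As in B.3, it has an approximation of rank at most $(6.8\lambda)^r$ with relative error at most $\delta/7$.

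The total row error is at most $2\delta/3+2\delta/7<\delta$. Multiplying the numbers of levels, blocks, cubes and groups by the rank per group gives the stated bound.

### E.2 Lower bound

Take the packing of C.2 at tolerance $(1+\delta)/2$. It has $M\gtrsim_{r,\delta}\kappa^{r/2}$ rows with mass greater than $(3+\delta)/4$ on disjoint column sets. There are $(d+1)^r\le e^{rd^2}\le e^{2\kappa}$ keys, with unnormalized weights in $[e^{-\kappa/2},1]$. So every normalized weight is at least $e^{-3\kappa}$.

Put $B=4/(1-\delta)$ and $J=\max\{1,\lfloor\Omega/(2\log B)\rfloor\}$. Concatenate $J$ copies of the keys, and multiply the weights in copy $g$ by $B^g$. Since $\Omega\ge6\kappa$, all normalized weights are at least $e^{-\Omega}$.

For each $g$, repeat the $M$ rows with a prefix that ends at copy $g$. Such a row places mass at most $1/B$ on earlier copies. It therefore places mass greater than $(1+\delta)/2$ on its own set in copy $g$. Decoding gives

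$$r_\delta\ge MJ\gtrsim_{r,\delta}\kappa^{r/2}\,\Omega.\qquad∎$$
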